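# One-Round Rank Aggregation at the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank aggregation asks for the weights of $n$ items under the multinomial logit (MNL) model, given the winners of pairwise or multiway comparisons. When the comparisons are stored on different machines, the accelerated spectral ranking (ASR) algorithm of Agarwal et al. (2018) can be run by message passing. The number of rounds grows with the inverse spectral gap of the comparison graph.

We show that one round is enough, and that it costs essentially no accuracy. Each machine sends polylogarithmically many bits per item. The server then estimates every contrast of the log-weights to within a factor $1+\varepsilon$ of the Cramér–Rao bound for the pooled data. This holds for any number of machines, any split of the data, and any comparison hypergraph whose unnormalized algebraic connectivity exceeds a polylogarithmic threshold. The message length and the threshold depend polynomially on $1/\varepsilon$, the set size and the dynamic range $b$.

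The main step is a sparsification theorem for comparison data. Any MNL dataset can be converted, without knowing the weights, into a dataset of nearly linear size that follows the same model and retains an inverse polylogarithmic fraction of the Fisher information in every direction. We also prove that one-round protocols need $\Omega(n\min\{\sqrt b,n\})$ bits per machine.

## 1. Introduction

In rank aggregation one observes which item is chosen from each of many small sets, and wants a score for every item. The standard model is the MNL model, in which item $i$ has a weight $w_i>0$ and is chosen from a set $S$ with probability $w_i/\sum_{j\in S}w_j$. Its restriction to pairs is the Bradley–Terry–Luce (BTL) model.

Spectral algorithms estimate $w$ from the stationary distribution of a random walk that moves from losers to winners (Negahban et al., 2017; Maystre & Grossglauser, 2015). Agarwal et al. (2018) accelerated this walk by rescaling each item by its degree, and bounded the total variation error of the resulting estimate. They also observed that their algorithm is a message passing scheme, so that machines holding different comparisons can exchange estimates instead of data.

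That scheme has two costs. Its analysis calls for about $\xi^{-1}$ rounds, where $\xi$ is the spectral gap of the comparison graph. Its estimate is also less accurate, in general, than the best one available from the pooled data (Gao et al., 2023). We ask whether either cost is necessary.

The obstacle to a short summary is the comparison graph itself. Win counts are sufficient statistics only if one knows which sets were compared, and describing those sets can take $n^2$ bits even for pairs. Subsampling discards information. Averaging local estimates also fails: a machine's own graph may be disconnected, and the bias of local estimates does not shrink when they are averaged.

In this paper we remove both costs. We run the ASR walk with many discrete tokens, using each comparison at most once. The final token counts are independent Poisson variables, up to an error that is negligible in total variation *jointly over all items*. These counts serve as fresh outcomes on sets of our choosing. We use them to move the data onto a sparse graph, and to turn each original comparison into an essentially unbiased linear measurement of the log-weights. Linear measurements can then be compressed and combined by linear algebra.

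### 1.1. Our Contributions

1. **Sparsification of Comparison Data.** Every MNL dataset can be replaced by an MNL dataset with the same weights, nearly linear description length, and Fisher information smaller by at most a polylogarithmic factor (Theorem 1). No connectivity assumption is needed.

2. **Optimal Accuracy in One Round.** One message of nearly linear length per machine attains the pooled Cramér–Rao bound in every direction (Theorem 2). This gives total variation error with the sharp leading constant, as well as entrywise and top-$K$ guarantees (Corollary 1).

3. **A Communication Lower Bound.** Coming within any constant factor of that accuracy in one round takes $\Omega(n\min\{\sqrt b,n\})$ bits per machine (Theorem 3). So the dependence on $n$ is optimal up to logarithms, and a polynomial dependence on $b$ is unavoidable.

### 1.2. Organization

Section 2 sets up the problem, and Section 3 presents the token algorithm. Sections 4, 5 and 6 give the three results in the order above. All proofs are in the supplemental material.

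## 2. Problem Setting and Preliminaries

There are $n\ge2$ items with weights $w_i>0$, where $\sum_iw_i=1$ and $\max_{i,j}w_i/w_j\le b$. Put $\theta_i=\log w_i$. The data consist of at most $N$ comparisons $(S_a,y_a)$ with $2\le|S_a|\le m$. The multiset of sets $S_a$ is called the *design*. It is fixed and arbitrary, so a set may occur once or many times. The winners $y_a$ are independent and follow the MNL model.

The comparisons are split among $k$ machines in any way that does not depend on the winners. In a *one-round protocol*, each machine sends one message to a server, which outputs an estimate. All parties know $n,N,m,b$. Only the machine holding a comparison knows its set and its winner.

For $x\in\mathbb R^n$, let $p_a(x)$ have entries $e^{x_i}/\sum_{j\in S_a}e^{x_j}$ on $S_a$ and zero elsewhere. Define

$$H_a(x)=\sum_{\{i,j\}\subseteq S_a}p_{a,i}(x)\,p_{a,j}(x)\,(e_i-e_j)(e_i-e_j)^\top,\qquad L_a=\sum_{\{i,j\}\subseteq S_a}(e_i-e_j)(e_i-e_j)^\top .$$

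The matrix $H_a(x)$ is the Jacobian of $p_a$. The matrix $H_a:=H_a(\theta)$ is the covariance of $e_{y_a}$ and the Fisher information of comparison $a$. We have

$$(mb)^{-2}L_a\preceq H_a\preceq L_a. \tag{1}$$

For a design $A$, write $L_A=\sum_{a\in A}L_a$. Let $L$ and $H$ be the sums of $L_a$ and $H_a$ over the pooled design. The *algebraic connectivity* $\lambda$ is the second smallest eigenvalue of $L$. For $v\perp\mathbf 1$, the Cramér–Rao bound for estimating $v^\top\theta$ is

$$\sigma(v)^2=v^\top H^+v .$$

For a positive vector $d$ indexed by $U\subseteq[n]$, define the symmetric matrix $V_d$ by $x^\top V_dx=\min_c\sum_{i\in U}d_i(x_i-c)^2$. Since $x^\top L_ax\le m\min_c\sum_{i\in S_a}(x_i-c)^2$,

$$L_a\preceq \frac{m}{\min_i d_i}V_d\quad\text{if }S_a\subseteq U,\qquad\qquad L_a\preceq\frac m\lambda L\quad\text{if }\lambda>0. \tag{2}$$

We write $\operatorname{osc}_S(x)=\max_{i,j\in S}(x_i-x_j)$.

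**Parameters.** Fix $\varepsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. Set

$$\kappa=\big\lceil C_0\,m\,b\,\varepsilon^{-1}\log(nN/\delta)\big\rceil,\qquad D=\kappa^{52}.$$

All thresholds will be powers of $\kappa$, and we have not tried to optimize the exponents. A quantity is *negligible* if it is at most $(nN\kappa)^{C}e^{-c\kappa}$ for absolute constants $C,c>0$ that do not depend on $C_0$. A sum of polynomially many such bounds is negligible. For $C_0$ large enough, every negligible quantity below is at most $\min\{\delta,1/\kappa\}$.

We use two standard results.

**Lemma 1** (matrix Chernoff bound; Tropp, 2012). *Let $X_a$ be independent random $n\times n$ matrices with $0\preceq X_a\preceq W/\kappa$, where $W$ is fixed.*

- *If $\sum_a\mathbb EX_a\succeq W$, then $\sum_aX_a\succeq W/2$ except with probability $ne^{-\kappa/8}$.*
- *If $\sum_a\mathbb EX_a\preceq W$, then $\sum_aX_a\preceq 2W$ except with probability $ne^{-\kappa/3}$.*

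**Lemma 2** (Batson et al., 2012). *Given the Laplacian $Q$ of a weighted graph on $u$ vertices and $\gamma\in(0,1)$, a deterministic polynomial-time algorithm finds a Laplacian $\tilde Q$ with $O(u/\gamma^2)$ edges such that $(1-\gamma)Q\preceq\tilde Q\preceq Q$.*

## 3. Token Spectral Ranking Algorithm

The ASR walk at item $i$ picks one of the $d_i$ sets containing $i$ and moves to an item chosen from that set. Its stationary distribution is proportional to $d_iw_i$. A walker that sees a fresh outcome at every step follows this ideal chain exactly. We want to run many walkers on one fixed dataset, so we let each comparison move at most one of them.

**Algorithm 1: Tokens**

*Input:* comparisons $A$ on an item set $U$, and capacities $M_i$ for $i\in U$.

1. Independently place $\eta_i\sim\text{Poisson}(M_i/\kappa)$ tokens on each item $i$.
2. Process the comparisons $a\in A$ in uniformly random order:
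   - If the *load* $\sum_{i\in S_a}\eta_i/M_i$ exceeds 1, do nothing.
   - Otherwise select at most one token, each token on an item $i\in S_a$ being selected with probability $1/M_i$. Move the selected token, if any, to $y_a$.
3. Output the token counts $\eta$.

When $M$ is proportional to the degrees, a single token's transition matrix, averaged over $a$, is a lazy version of the ASR chain. The degree rescaling matters here, because it gives each item a number of tokens proportional to the number of its comparisons.

**Proposition 1.** *Suppose $|U|\ge2$, $|A|\le2N$, $\kappa^2\le M_i\le N$ for all $i\in U$, and $L_A\succeq\kappa^3V_M$. Then the output of Algorithm 1 is within negligible total variation distance of independent Poisson variables with means*

$$\mu_i=\frac{M_iw_i}{\kappa\bar w},\qquad\text{where }\ \bar w=\frac{\sum_{j\in U}M_jw_j}{\sum_{j\in U}M_j}.$$

The limiting law does not depend on the design, which is why the design can be forgotten. The proof rests on one observation. Although the tokens compete for comparisons, a token conditioned on the trajectories of all the others still moves by kernels that are reversible for the same distribution.

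**Discussion/Comparison.** Using choices as the transitions of a sampler goes back at least to Sanborn & Griffiths (2007). Fotakis et al. (2022) draw perfect samples from $w$ given i.i.d. pairwise comparisons. The closest process we know is the Urnings rating system of Bolsinova et al. (2022), in which players exchange balls and the invariant law is explicit. Proposition 1 proves joint convergence of all the counts in one pass over a fixed design.

## 4. Sparsification of Comparison Data

To apply Proposition 1, we split the design into well-connected parts. The following lemma is a hypergraph form of the usual expander decomposition (Kannan et al., 2004; Spielman & Teng, 2011).

**Lemma 3.** *A design with at most $N$ comparisons can be partitioned in polynomial time into* groups *and a* residual *with the following properties.*

1. *Let $G$ be a group, $U$ its set of items, and $d_i$ the number of its comparisons containing $i\in U$. Then $\min_id_i\ge D$ and $L_G\succeq\kappa^{-3}V_d$.*
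2. *Each item appears in at most $\kappa$ groups.*
3. *Each residual comparison can be assigned to one of its items so that no item is assigned more than $\kappa D$ comparisons.*

The residual is small enough to keep. Each group is replaced by synthetic comparisons on a sparse graph.

**Algorithm 2: Resample**

*Input:* a group $G$ with degrees $d$.

1. Independently label each comparison *reserve* with probability $1/\kappa$, and *main* otherwise.
2. Run Algorithm 1 on the reserve comparisons with $M=d/\kappa^8$. Color each resulting token red or blue by a fair coin.
3. Apply Lemma 2 to $L_G$ with $\gamma=1/2$, obtaining edge weights $c_e$.
4. Send each red token on item $i$ to an edge $e\ni i$ with probability $c_e/(md_i)$, and discard it with the remaining probability.
5. For each token sent from $i$ to $\{i,j\}$, output a *synthetic comparison* of $\{i,j\}$ won by $i$.

The main comparisons and blue tokens are used in Section 5. A pair that is compared several times is recorded by its two win counts.

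**Theorem 1.** *Given MNL data on any design $A$ with at most $N$ comparisons, keep the residual of Lemma 3 and replace each group by its synthetic comparisons. Up to total variation distance $\delta$, the result is a dataset on a random design $A'$ with these properties:*

1. *conditionally on $A'$, the winners are independent and follow the MNL model with the same weights $w$;*
2. *$L_{A'}\succeq\kappa^{-11}L_A$;*
3. *the dataset can be written in $n\kappa^{O(1)}$ bits.*

By (1), the Fisher information drops by a factor of at most $\kappa^{13}$. Properties 1 and 2 survive taking the union over machines. The server can therefore run any method designed for MNL data, including exact tests and confidence sets, and that method's guarantees for the new design hold up to the total variation error.

## 5. One-Round Protocol and Error Bounds

We now remove the polylogarithmic loss. Given a pilot estimate $z$, the classical one-step construction replaces comparison $a$ by the vector $H_a(z)z+e_{y_a}-p_a(z)$. Its mean is $H_a(z)\theta$ plus a second-order remainder. These remainders accumulate across items and machines, so they must be cancelled.

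Because the remainders are small, it is enough to estimate them on a sparse random subset of the comparisons. The tokens supply independent data for this purpose. Subsampling a Taylor remainder is a known variance reduction device (Quiroz et al., 2019), and harmonic numbers are a standard way to debias logarithms of counts (Grassberger, 1988).

**Algorithm 3: Linearize**

*Input:* comparisons $B$ on an item set $U$, tokens on $U$, and upper bounds $d_i\ge D$ on the degrees in $B$. Let $\rho=\kappa^{-43}$.

1. Mark each comparison independently with probability $\rho$. Abort if some item $i$ lies in more than $2\rho d_i$ marked comparisons.
2. Give each token on $i$ to the pilot with probability $1/2$, and to each marked comparison containing $i$ with probability $1/(4\rho d_i)$. Otherwise discard it. Call the resulting counts $\zeta_i$ and $\zeta_{a,i}$.
3. Set $z_i=\log(\zeta_i/d_i)$, aborting if some $\zeta_i=0$.
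4. For marked $a$ and $i\in S_a$, put $u_{a,i}=\sum_{l=1}^{\zeta_{a,i}}1/l$ and $\hat p_{a,i}=\zeta_{a,i}/\sum_{j\in S_a}\zeta_{a,j}$. Let
$$r_a=H_a(z)(u_a-z)-\big(\hat p_a-p_a(z)\big).$$
Set $r_a=0$ instead if $a$ is unmarked, if some $\zeta_{a,i}=0$, or if $\|r_a\|_1>\kappa^{-23}$.
5. Output $z$ and the vectors $g_a=H_a(z)z+e_{y_a}-p_a(z)+r_a/\rho$ for $a\in B$.

Each $g_a$ is supported on $S_a$ and orthogonal to $\mathbf 1$.

**Proposition 2.** *Suppose the token counts are independent Poisson variables, independent of the winners in $B$, with means $s\,d_iw_i$. Here $s$ is unknown and satisfies $\kappa^{-17}\le sw_i\le1$ for all $i\in U$. Then, up to negligible total variation distance, the output of Algorithm 3 has the following properties.*

*The pilot satisfies $\operatorname{osc}_U(z-\theta)\le1/\kappa$. Conditionally on $z$, the vectors $g_a$ are independent, $\|\mathbb Eg_a-H_a(z)\theta\|_1$ is negligible, and*

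$$\operatorname{Cov}(g_a)\preceq(1+1/\kappa)H_a,\qquad\|g_a-\mathbb Eg_a\|_1\le\kappa^{21}.$$

Each machine linearizes its own groups. The residual comparisons cannot be dropped, since they may carry most of the information about some items. The server linearizes them using tokens generated from the synthetic data.

**Algorithm 4: One-Round Ranking**

*Each machine:*

1. Apply Lemma 3 to the local design, and send the residual comparisons.
2. For each group $j$, run Algorithm 2 and send the synthetic comparisons.
3. For each group $j$, run Algorithm 3 on its main comparisons with its blue tokens and degrees. Put $\hat H_j=\sum_aH_a(z)$.
4. Sparsify $\hat H_j$ to $\tilde H_j$ by Lemma 2 with $\gamma=1/\kappa$. Send $\tilde H_j$ and $\beta_j=\tilde H_j\hat H_j^+\sum_ag_a$.

*Server:*

5. Process the union of the received residuals as the data of one more machine. This produces further groups and a final residual $R$.
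6. Label $R$ as in step 1 of Algorithm 2. Let $d_i=D+|\{a\in R:i\in S_a\}|$ for $i\in[n]$.
7. Run Algorithm 1 with $M=d/\kappa^{15}$ on all synthetic comparisons together with the reserve comparisons of $R$.
8. Run Algorithm 3 on the main comparisons of $R$ with these tokens. Put $\tilde H_0=\hat H_0=\sum_aH_a(z)$ and $\beta_0=\sum_ag_a$.
9. Output $\hat\theta=\big(\sum_{j\ge0}\tilde H_j\big)^+\sum_{j\ge0}\beta_j$ and $\hat w\propto\exp(\hat\theta)$.

If any step aborts, the server outputs $\hat\theta=0$.

**Theorem 2.** *Algorithm 4 runs in time polynomial in $n,N,\kappa$, and each machine sends $n\kappa^{O(1)}$ bits. Suppose the pooled design has $\lambda\ge\kappa^{54}$. Then there is an event $\mathcal E$ of probability at least $1-\delta$, on a possibly enlarged probability space, such that for every $v\perp\mathbf 1$ and every $0\le t\le\kappa$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big(v^\top(\hat\theta-\theta)\big)^2\Big]\le(1+\varepsilon)\,\sigma(v)^2,$$

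$$\Pr\Big(\mathcal E\ \text{ and }\ |v^\top(\hat\theta-\theta)|>t\,\sigma(v)\Big)\le2e^{-(1-\varepsilon)t^2/2}.$$

The assumption concerns only the pooled design. A machine may hold a single comparison, a disconnected graph, or almost all the data.

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$\mathbb E\|\hat w-w\|_{TV}\le\frac{1+\varepsilon}{\sqrt{2\pi}}\sum_iw_i\,\sigma(e_i-w)+\delta .$$

*Moreover, with probability at least $1-2\delta$, for all $i,j$,*

$$\big|(\hat\theta_i-\hat\theta_j)-(\theta_i-\theta_j)\big|\le\sigma(e_i-e_j)\sqrt{\frac{2\log(n^2/\delta)}{1-\varepsilon}} .$$

*On this event, the top $K$ items are recovered if $\theta_i-\theta_j$ exceeds the right side for every $i$ among them and every $j$ outside them.*

The leading terms $\sigma(v)^2$ and $(2\pi)^{-1/2}\sum_iw_i\sigma(e_i-w)$ are the local asymptotic minimax risks when the design is replicated (van der Vaart, 1998, Chapter 8). In that sense they cannot be improved even with all the data in one place.

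**Discussion/Comparison.** Suppose each edge of a graph with spectral gap $\xi$ is compared $r$ times, so that $\lambda\ge r\xi d_{\min}$. Once this exceeds the threshold, Corollary 1 gives error $O(b/\sqrt{r\xi d_{\min}})+\delta$ after one round. Up to logarithms, Agarwal et al. (2018) prove error $b^2d_{\rm avg}/(\xi d_{\min}\sqrt r)$, and their mixing analysis calls for $b^2/\xi$ rounds.

Later work has sharpened the centralized theory. Sharp constants are known for random designs (Gao et al., 2023; Han & Xu, 2025), and optimal rates are known when each pair is compared many times (Hendrickx et al., 2020). Entrywise guarantees on general graphs are given by Chen (2023), Han et al. (2026) and Yang & Ma (2026). Those estimators have access to the whole comparison graph.

Standard analyses of one-shot averaging and surrogate likelihoods (Zhang et al., 2013; Jordan et al., 2019) assume that the machines hold similarly distributed samples, each large enough to estimate the parameter. Decentralized computation of consensus rankings (Le Caillec et al., 2026) is iterative and has a different target. We know of no earlier one-round protocol with nearly linear messages that matches the pooled error on general designs.

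## 6. Communication Lower Bound

A large dynamic range allows a few informative comparisons to hide among many lopsided ones. A machine cannot tell which is which without hearing from the others.

**Theorem 3.** *For every $C\ge1$ there is $c>0$ such that the following holds. Let $n$ be even, $\min\{n,\sqrt b\}\ge1/c$, and $k\ge n$. Consider a one-round protocol for $k$ machines, possibly with shared randomness.*

*Suppose that for every pairwise design with $\lambda\ge k/n^2$ and at most $n^2$ comparisons per machine, every $w$ with dynamic range at most $b$, and every $i,j$,*

$$\Pr\Big(\big|(\hat\theta_i-\hat\theta_j)-(\theta_i-\theta_j)\big|\le C\,\sigma(e_i-e_j)\Big)\ge\tfrac34 .$$

*Then the maximum message length is at least $c\,n\min\{\sqrt b,n\}$ bits.*

When $k$ is a sufficiently large polynomial in $n$ and $b$, these designs satisfy the assumption of Theorem 2. For $b\ge n^2$ the bound is $\Omega(n^2)$, which is the size of a machine's entire dataset in the hard instance. The proof combines Hellinger distance with mutual information, as is usual in distributed estimation (Braverman et al., 2016).

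## 7. Conclusion and Future Work

MNL data can be compressed to polylogarithmically many bits per item and combined in one round with essentially no loss of accuracy. The result is theoretical, and the exponents in our thresholds are far too large for direct use.

Three questions remain. Theorem 2 assumes a lower bound on $\lambda$ that Theorem 1 does not need. The exact power of $b$ in the message length is undetermined. Finally, we do not know whether the loss in Theorem 1 can be reduced to $1+\varepsilon$ while the output remains an MNL dataset.

# Supplemental Material

## A. Proof of Proposition 1

Write $\mathrm{Poi}_\nu$ for the product Poisson law with mean vector $\nu$, and let $T=|A|$. All maxima and minima of weights are over $U$.

Call a configuration $\eta$ *safe* if $\eta_i\le M_i/(2m)$ for all $i$. In a safe configuration every load is at most $1/2$. After one token is added or moved, every load is still at most 1.

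**Step 1: Stationarity and safety.** Let $\nu_i=\alpha M_iw_i$ for some $0<\alpha\le1/(\kappa w_{\min})$, so that $\nu_i\le bM_i/\kappa$. Since $M_i/(2m)\ge\max\{\kappa,e^2\nu_i\}$, the unsafe configurations have $\mathrm{Poi}_\nu$-probability at most $ne^{-\kappa}$.

Fix the order of the comparisons. Let $K_a$ be the transition kernel of the step for $a$, averaged over $y_a$. If the load is at most 1, then for distinct $i,j\in S_a$,

$$K_a(\eta,\eta-e_i+e_j)=\frac{\eta_i}{M_i}\cdot\frac{w_j}{w(S_a)},\qquad\text{where } w(S)=\sum_{l\in S}w_l .$$

For $\eta'=\eta-e_i+e_j$ we have $\mathrm{Poi}_\nu(\eta')/\mathrm{Poi}_\nu(\eta)=\eta_i\nu_j/(\eta'_j\nu_i)$. Hence, whenever $\eta$ is safe,

$$\mathrm{Poi}_\nu(\eta)K_a(\eta,\eta')=\mathrm{Poi}_\nu(\eta')K_a(\eta',\eta).$$

Summing over safe $\eta$ gives at most $\mathrm{Poi}_\nu(\eta')$. By induction, the process started from $\mathrm{Poi}_\nu$ satisfies

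$$\Pr\big(\eta(t)=\eta',\ \text{all earlier states safe}\big)\le\mathrm{Poi}_\nu(\eta').$$

It is therefore safe throughout except with probability $(T+1)ne^{-\kappa}$. Its final law is within the same distance of $\mathrm{Poi}_\nu$. In particular this applies to $\nu=\mu$.

Safety also holds from any product Poisson start whose means are at most $\bar\mu_i:=M_iw_i/(\kappa w_{\min})$. To see this, add independent tokens to raise the means to $\bar\mu$. While the enlarged system is safe, the original tokens evolve by the rule of Algorithm 1, because a token's selection probability does not depend on the other tokens.

**Step 2: The unprocessed design.** By (2), $L_a\preceq V_M$ for every $a$, so $T\ge\kappa^3$. Generate the random order from independent uniform times in $[0,1]$, and call a comparison *late* if its time exceeds $1/2$.

By Lemma 1 and Hoeffding's inequality, except with negligible probability the late comparisons have Laplacian at least $\kappa^3V_M/4$ and number at most $2T/3$. In that case,

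$$\text{for all }t\le T/3,\text{ the comparisons unprocessed after }t\text{ steps have Laplacian}\succeq\kappa^3V_M/4. \tag{3}$$

**Step 3: One extra token forgets its start.** Start a process $\eta(t)$, called the *environment*, from a product Poisson law with means at most $\bar\mu$. Add an extra token at $X_0=i$. While the environment is safe, the enlarged process can be realized as $\eta(t)+e_{X_t}$ as follows.

At step $t$, let $a$ be the comparison and $\ell\le1/2$ the load of the environment. With probability $\ell$ an environment token is selected, and the extra token stays. Otherwise, if the extra token is on an item $j\in S_a$, it moves to $y_a$ with probability $1/(M_j(1-\ell))$.

Let $\mathcal F_t$ record the first $t$ comparison indices, the environment's trajectory, and the steps at which an environment token was selected. It does not record the winners at the other steps. The environment evolves without reference to $X$, and each winner is used at most once. So the conditional law $q_t$ of $X_t$ given $\mathcal F_t$ obeys

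$$q_t=q_{t-1}(I+\chi_tG_a).$$

Here $G_a(j,l)=(p_{a,l}(\theta)-\mathbf 1[j=l])/M_j$ for $j\in S_a$, and the other rows of $G_a$ vanish. The factor $\chi_t$ is $0$ if an environment token was selected and $1/(1-\ell)$ otherwise. Thus $0\le\chi_t\le2$ and $\mathbb E[\chi_t\mid\mathcal F_{t-1},a]=1$.

Let $\pi_j=M_jw_j/Z$, where $Z=\sum_jM_jw_j$. Every $G_a$ is self-adjoint on $L^2(\pi)$, with

$$\mathcal D_a(f):=-\langle f,G_af\rangle_\pi=\frac1Z\sum_{\{j,l\}\subseteq S_a}\frac{w_jw_l}{w(S_a)}(f_j-f_l)^2 .$$

This form satisfies

$$\frac{w_{\max}}{Zmb^2}\,f^\top L_af\ \le\ \mathcal D_a(f)\ \le\ \frac1Z\sum_{j\in S_a}w_jf_j^2\ \le\ \kappa^{-2}\|f\|_\pi^2 .$$

By the upper bound, the spectrum of $-\chi_tG_a$ lies in $[0,1]$. So $f_t=q_t/\pi-1$ satisfies

$$\|f_t\|_\pi^2\le\|f_{t-1}\|_\pi^2-\chi_t\mathcal D_a(f_{t-1}).$$

Since $f_t$ has $\pi$-mean zero, $\|f_t\|_\pi^2\le(w_{\max}/Z)f_t^\top V_Mf_t$. The next comparison is uniform among at most $T$ unprocessed ones. As long as the bound in (3) holds, we get

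$$\mathbb E\big[\|f_t\|^2_\pi\mid\mathcal F_{t-1}\big]\le\Big(1-\frac{\kappa^3}{4mb^2T}\Big)\|f_{t-1}\|_\pi^2\le\Big(1-\frac\kappa T\Big)\|f_{t-1}\|_\pi^2 .$$

Stop the process when the environment becomes unsafe or (3) fails. This is a stopping time for $(\mathcal F_t)$, and stopping has negligible probability. The norm does not increase in later steps, so

$$\mathbb E\big[\|f_T\|_\pi^2;\ \text{not stopped}\big]\le e^{-\kappa/3}/\pi_{\min}\le bnNe^{-\kappa/3}.$$

Now $\|q_T-\pi\|_1\le\|f_T\|_\pi$. Hence the final enlarged configuration is within negligible distance of $\eta(T)+e_Y$, where $Y\sim\pi$ is independent of the environment. This law does not depend on $i$.

**Step 4: Interpolation.** Let $\nu_i=M_i/\kappa$ be the initial means in Algorithm 1, and put $\nu^s=\nu+s(\mu-\nu)$ for $s\in[0,1]$. Then $\nu^s\le\bar\mu$ and $\sum_i(\mu_i-\nu_i)=0$.

Fix a set of configurations, and let $\Phi(\eta)$ be the probability that the process started from $\eta$ ends in it. Differentiating the Poisson probabilities gives

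$$\frac{d}{ds}\,\mathbb E_{\eta\sim\mathrm{Poi}_{\nu^s}}\Phi(\eta)=\sum_i(\mu_i-\nu_i)\,\mathbb E_{\eta\sim\mathrm{Poi}_{\nu^s}}\big[\Phi(\eta+e_i)-\Phi(\eta)\big].$$

By Step 3, the expectations on the right differ from one another by negligible amounts. Their coefficients sum to zero and have total absolute value at most $2nN$. So the derivative is negligible, uniformly in $s$ and in the chosen set.

The final laws from $\mathrm{Poi}_\nu$ and $\mathrm{Poi}_\mu$ are therefore negligibly close. By Step 1, the latter is negligibly close to $\mathrm{Poi}_\mu$. ∎

## B. Proof of Lemma 3

We use Cheeger's inequality in the following form. Suppose a graph on $U$ with Laplacian $Q$ has degrees at most $md_i$, and $Q\not\succeq\kappa^{-3}V_d$. Then one can find in polynomial time a nonempty set $X$ with $d(X)\le d(U)/2$ whose boundary has at most $\phi\,d(X)$ edges. Here $d(X)=\sum_{i\in X}d_i$ and $\phi=\sqrt{2m\kappa^{-3}}$. This is the usual statement after adding self-loops to make the degrees equal to $md_i$.

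We work in phases. A phase starts with all remaining comparisons, say $N'$ of them, in one piece. It maintains pieces with disjoint item sets and applies two rules until neither applies. Degrees are always computed within the current piece.

- If an item has degree between $1$ and $D-1$, move its comparisons to the residual and assign them to that item.
- If a piece violates the spectral condition, find $X$ as above. Postpone the comparisons crossing $X$ to the next phase, and split the rest into two pieces.

The surviving pieces become groups, and they satisfy property 1.

A cut postpones at most $\phi\,d(X)$ comparisons. Charge $\phi$ to each incidence $(i,a)$ in the piece with $i\in X$. A charged incidence is either removed or ends in a piece with at most half the previous total degree. So each incidence is charged at most $\log_2(mN)$ times, and the phase postpones at most

$$\phi\,mN'\log_2(mN)\le N'/2$$

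comparisons. There are thus at most $1+\log_2N\le\kappa$ phases.

In each phase an item joins at most one group and is assigned fewer than $D$ residual comparisons. This proves properties 2 and 3. ∎

## C. Proof of Theorem 1

The decomposition does not look at the winners, so different groups and the residual have independent data. Fix a group $G$. By (2), $L_a\preceq(m/D)V_d$ for $a\in G$. By Lemmas 1 and 3, except with negligible probability,

$$L_{\rm reserve}\succeq\kappa^{-5}V_d=\kappa^3V_M,\qquad L_{\rm main}\succeq\kappa^{-4}V_d. \tag{4}$$

Condition on labels satisfying (4). By Proposition 1, we may replace the token counts by exact independent Poisson variables at negligible cost. By Poisson splitting, the red and blue counts are then all independent, with means $d_iw_i/(2\kappa^9\bar w)$.

The sparsifier is dominated by $L_G$, so $\sum_{e\ni i}c_e\le(L_G)_{ii}\le md_i$. Step 4 of Algorithm 2 is therefore well defined. The numbers of tokens sent from $i$ to $e$ are independent Poisson variables with means

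$$\frac{c_ew_i}{2m\kappa^9\bar w}.$$

Condition on the total received by each edge. The win counts are then independent across edges, and on $\{i,j\}$ they are binomial with parameter $w_i/(w_i+w_j)$. This is property 1.

The totals are independent Poisson variables with means at least $c_e/(mb\kappa^9)\ge c_e\kappa^{-10}$. So the synthetic Laplacian has expectation at least $W=\kappa^{-10}L_G/2$. One synthetic comparison contributes at most

$$(2/D)V_d\preceq(2\kappa^3/D)L_G\preceq W/\kappa.$$

Lemma 1 extends to Poisson multiplicities by taking limits of binomial ones. The synthetic Laplacian is therefore at least $W/2\succeq\kappa^{-11}L_G$, except with negligible probability. Summing over groups and adding the residual gives property 2.

There are $O(n\kappa)$ distinct synthetic pairs and at most $n\kappa D$ residual comparisons. If any group exists, then $N\ge D$. The total number of tokens is Poisson with mean at most $mN/\kappa^9$, so it is at most $N$ except with negligible probability. This gives property 3.

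The last two exceptional events depend only on the new design, so conditioning them away preserves property 1. ∎

## D. Proof of Proposition 2

Since $\rho d_i\ge\kappa$, step 1 aborts with negligible probability. Given any marks for which it does not abort, Poisson splitting makes all the counts independent, with

$$\mathbb E\zeta_i=\frac{s\,d_iw_i}2,\qquad\mathbb E\zeta_{a,i}=\frac{sw_i}{4\rho}.$$

These means do not depend on the marks. Up to negligible distance, we may therefore give every comparison its own independent counts $\zeta_{a,i}$, mark the comparisons independently, and never abort in step 1. The vectors $g_a$ are then independent given $z$.

Every mean above is at least $\kappa^{26}/4$. So each count is within a factor $1\pm\kappa^{-12}$ of its mean, except with negligible probability. Condition on pilot counts with this property. Then $\operatorname{osc}_U(z-\theta)=O(\kappa^{-12})\le1/\kappa$.

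Fix $a$, and let $r_a^\circ$ be the expression in step 4 before any truncation. For the analysis, define $\hat p_a=p_a(\theta)$ when all the counts of $a$ vanish.

**Mean.** Given their sum, the counts are multinomial, so $\mathbb E\hat p_a=p_a(\theta)$. For $\zeta\sim\text{Poisson}(\mu)$,

$$\frac d{d\mu}\,\mathbb E\sum_{l=1}^{\zeta}\frac1l=\mathbb E\frac1{\zeta+1}=\frac{1-e^{-\mu}}\mu .$$

Hence $\mathbb E\sum_{l\le\zeta}1/l=\log\mu+\text{const}+O(e^{-\mu})$ for $\mu\ge1$. Since $H_a(z)$ annihilates constants, up to a negligible error

$$\mathbb Er_a^\circ=H_a(z)(\theta-z)-\big(p_a(\theta)-p_a(z)\big). \tag{5}$$

**Size.** For any vector $\Delta$,

$$\|H_a(z)\Delta\|_1\le\operatorname{osc}_{S_a}(\Delta),\qquad\|p_a(z+\Delta)-p_a(z)-H_a(z)\Delta\|_1\le\operatorname{osc}_{S_a}(\Delta)^2 .$$

Indeed, the first and second derivatives of $p_{a,i}$ along $\Delta$ are $p_{a,i}(\Delta_i-\bar\Delta)$ and $p_{a,i}((\Delta_i-\bar\Delta)^2-\operatorname{Var}\Delta)$, with mean and variance taken under $p_a$.

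Suppose the counts of $a$ are within a factor $1\pm\kappa^{-12}$ of their means. Then $\hat p_a=p_a(z+\Delta)$, where $\Delta=\log\zeta_a-z$ has oscillation $O(\kappa^{-12})$. Also $u_{a,i}=\log\zeta_{a,i}+\text{const}+O(\kappa^{-26})$. Thus $\|r_a^\circ\|_1=O(\kappa^{-24})$, and no truncation occurs.

Truncation therefore has negligible probability. Moreover $\mathbb E\|r_a^\circ\|_1^2\le\kappa^{O(1)}$, because $u_{a,i}\le\zeta_{a,i}$, $\mathbb E\zeta_{a,i}\le1/\rho$ and $\operatorname{osc}_U(z)\le1+\log b$. By Cauchy–Schwarz, truncation changes the mean (5) negligibly. Substituting (5) into the definition of $g_a$ gives $\mathbb Eg_a=H_a(z)\theta$ up to a negligible error.

**Covariance.** The correction $r_a/\rho$ is independent of $y_a$, supported on $S_a$, and orthogonal to $\mathbf 1$. Its $\ell_1$ norm is at most $\kappa^{20}$, and it is nonzero with probability at most $\rho$. By (1), for every $x$,

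$$\operatorname{Var}(x^\top r_a/\rho)\le\rho\kappa^{40}\operatorname{osc}_{S_a}(x)^2\le\kappa^{-3}x^\top L_ax\le\kappa^{-1}x^\top H_ax .$$

Adding $\operatorname{Cov}(e_{y_a})=H_a$ gives the covariance bound. Finally, $\|g_a-\mathbb Eg_a\|_1\le2+2\kappa^{20}\le\kappa^{21}$. ∎

## E. Proof of Theorem 2

The groups, including those formed by the server, together with $R$ partition the pooled design. This partition does not depend on the winners. There are at most $N$ groups, so union bounds over groups preserve negligibility.

**Step 1: The labels.** Let $L_{\rm gr}$ be the Laplacian of all grouped comparisons. Except with negligible probability, (4) holds for every group, and

$$\sum_{a\text{ reserve}}H_a\preceq\frac2\kappa H,\qquad\qquad\kappa^{-11}L_{\rm gr}+\sum_{a\in R\text{ reserve}}L_a\succeq\frac{\kappa^{-11}}2L. \tag{6}$$

These follow from Lemma 1 with $W=H/\kappa$ and $W=\kappa^{-11}L$ respectively. In the second case each grouped comparison contributes the deterministic summand $\kappa^{-11}L_a$. The summands are small enough by (1), (2) and $\lambda\ge\kappa^{54}$. From now on we condition on such labels.

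**Step 2: The server's tokens.** As in Appendix C, replace the tokens of every group by exact Poisson variables. This is legitimate because the reserve winners of a group are used nowhere else.

Except with negligible probability, the synthetic design has at most $N$ comparisons and Laplacian at least $\kappa^{-11}L_{\rm gr}$. Condition on such a design. The input $F$ of step 7 is then an MNL dataset, independent of all blue tokens and all main winners. By (6), $L_F\succeq\kappa^{-11}L/2$.

We next compare $L$ with $V_d$ for the server's vector $d$. If $a\in R$ is assigned to item $o$ by Lemma 3, then

$$\sum_{i\in S_a}x_i^2\le2\sum_{i\in S_a}(x_i-x_o)^2+2mx_o^2\le2x^\top L_ax+2mx_o^2 .$$

Sum this over $a\in R$. For $x\perp\mathbf 1$, using $\lambda\ge\kappa^2D$,

$$x^\top V_dx\le\sum_id_ix_i^2\le2x^\top Lx+(D+2m\kappa D)\|x\|_2^2\le3x^\top Lx .$$

Hence $L_F\succeq\kappa^{-12}V_d=\kappa^3V_M$. Also $|F|\le2N$, and $\lambda\le mN$ implies $D\le N$, so $\kappa^2\le M_i\le N$.

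By Proposition 1, we may replace the server's tokens by independent Poisson variables with means $d_iw_i/(\kappa^{16}\bar w)$. The winners in $F$ are used nowhere else.

**Step 3: A sum of independent terms.** The calls to Algorithm 3 now have independent inputs, and each satisfies the assumptions of Proposition 2. Replace their outputs by the ideal versions in that proposition, and condition on all the pilots $z^j$.

The replacements and conditionings have a negligible total cost in total variation. Couple the actual and ideal outputs, and let $\mathcal E$ be the event that they agree. It remains to analyze the ideal output.

The bound on the pilots gives

$$e^{-2/\kappa}H_a\preceq H_a(z^j)\preceq e^{2/\kappa}H_a .$$

Together with (6) and Lemma 2, this shows that $\tilde H:=\sum_j\tilde H_j$ satisfies

$$\tilde H\succeq(1-O(1/\kappa))\,H .$$

Fix $v\perp\mathbf 1$. Put $x=\tilde H^+v$ and $\tau^2=v^\top\tilde H^+v$, so that $\tau^2\le(1+O(1/\kappa))\sigma(v)^2$. Let $x_0=x$, and let $x_j=\hat H_j^+\tilde H_jx$ for $j\ge1$. The matrices $\hat H_j$ and $\tilde H_j$ have the same kernel, so

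$$v^\top(\hat\theta-\theta)=\sum_j\ \sum_{a\text{ main in }j}x_j^\top\big(g_a-H_a(z^j)\theta\big). \tag{7}$$

Since $\tilde H_j\preceq\hat H_j$, we have $\tilde H_j\hat H_j^+\tilde H_j\preceq\tilde H_j$. Therefore

$$\sum_jx_j^\top\hat H_jx_j\le\sum_jx^\top\tilde H_jx=\tau^2. \tag{8}$$

By Proposition 2 and (8), the terms of (7) are independent, with total variance at most $(1+O(1/\kappa))\sigma(v)^2$.

**Step 4: Each term is small.** For $a$ in a group $j\ge1$ with degrees $d$, inequalities (1), (4) and (8) give

$$\operatorname{osc}_{S_a}(x_j)^2\le\frac2D\,x_j^\top V_dx_j\le\frac{\kappa^6}D\,x_j^\top\hat H_jx_j\le\kappa^{-46}\tau^2 .$$

For $j=0$, similarly,

$$\operatorname{osc}_{S_a}(x)^2\le2\|x\|_2^2\le\frac{\kappa^2}\lambda\tau^2\le\kappa^{-46}\tau^2 .$$

Thus every centered term of (7) has absolute value at most $\kappa^{21}\kappa^{-23}\tau=\kappa^{-2}\tau$. The mean of (7) is a negligible multiple of $\tau$.

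The mean squared error bound follows, since $O(1/\kappa)\le\varepsilon$. For $1\le t\le\kappa$, Bernstein's inequality bounds the tail by

$$2\exp\big(-(1-O(1/\kappa))\,t^2/2\big).$$

For $t<1$ the claimed bound exceeds 1.

**Step 5: Message length and time.** The residual and synthetic comparisons take $n\kappa^{O(1)}$ bits by Appendix C. On one machine, the matrices $\tilde H_j$ and vectors $\beta_j$ have $O(n\kappa^3)$ nonzero entries in total, by Lemmas 2 and 3.

On $\mathcal E$, inequality (4) gives $\|\hat H_j^+\|\le1$ for $j\ge1$. So these entries are bounded by a fixed polynomial in $n,N,\kappa$. A machine aborts if an entry or a count exceeds its bound, which has negligible probability.

Round the edge weights and the entries of $\beta_j$ to multiples of $2^{-\kappa}$. Since $\|\tilde H^+\|\le1$, this changes $\hat\theta$ negligibly. Also $\sigma(v)\ge\|v\|_2/\sqrt N$, so the change is absorbed by the $O(1/\kappa)$ terms above. Every step takes polynomial time. ∎

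## F. Proof of Corollary 1

The entrywise statement is a union bound over pairs in Theorem 2, and the top-$K$ statement follows from it.

For total variation, work with the ideal output of Appendix E. Put

$$\Delta_i=(e_i-w)^\top(\hat\theta-\theta),\qquad\sigma_i=\sigma(e_i-w).$$

A sum of independent centered variables, each bounded by $\omega$ in absolute value, is within Wasserstein-1 distance $O(\omega)$ of the centered Gaussian with the same variance (Chen et al., 2011, Chapter 3). Applying this to (7) gives

$$\mathbb E|\Delta_i|\le(1+O(1/\kappa))\sqrt{2/\pi}\,\sigma_i .$$

Since $\sigma_i^2\le2(mb)^2/\lambda$, the tail bound gives $\|\Delta\|_\infty\le1/\kappa$ except with negligible probability. We have $\hat w_i=w_ie^{\Delta_i}/\sum_jw_je^{\Delta_j}$ and $\sum_jw_j\Delta_j=0$. Expanding the exponentials on that event gives

$$\|\hat w-w\|_{TV}\le\frac{1+O(1/\kappa)}2\sum_iw_i|\Delta_i| .$$

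Take expectations. The exceptional events contribute at most $\delta$, because total variation distance is at most 1. ∎

## G. Proof of Theorem 3

Let $h^2(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. It is jointly convex, subadditive over products, and does not increase under maps. Moreover $h$ is a metric, $\|P-Q\|_{TV}\le\sqrt2\,h$, and $2h^2$ is at most both the Kullback–Leibler and the $\chi^2$ divergence.

**The instance.** Let $\gamma\le1/4$ be a small constant depending on $C$. Put

$$s=\big\lfloor\gamma\min\{\sqrt b,n\}\big\rfloor,\qquad\alpha=21C/\sqrt k.$$

For $c$ small enough, $s\ge2$ and $\alpha\le1$. Fix a connected $s$-regular bipartite graph with sides $X,Y$ of size $n/2$ and edge set $E$.

The machines receive independent, identically distributed data. A machine's data are independent symbols $Z_e\in\{0,X,Y\}$ for $e\in E$. The symbol says that $e$ was not compared, or names the side that won.

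Under the reference law $P$, items in $X$ have unnormalized weight $b$, items in $Y$ have weight $1$, and each edge is compared with probability $1/2$.

For $e=\{i,j\}$ with $i\in X$, and for $t\in\{0,\alpha\}$, define $P_{e,t}$ by two changes. The weights of $i$ and $j$ become $(1+t)\sqrt b$ and $\sqrt b$. The edge $e$ is compared with probability $(2+t)/4$. Thus $Z_e$ equals $0,X,Y$ with probabilities

$$\frac{2-t}4,\qquad\frac{1+t}4,\qquad\frac14 .$$

The dynamic range is at most $b$, and conditionally on the design the data follow the BTL model.

**The server can distinguish $t=0$ from $t=\alpha$.** With probability at least $0.95$, every edge is compared at least $k/4$ times. A connected graph has algebraic connectivity at least $4/n^2$, so in that case $\lambda\ge k/n^2$. The comparisons on $e$ alone give $\sigma(e_i-e_j)\le5/\sqrt k$.

The two values of $\theta_i-\theta_j$ differ by $\log(1+\alpha)>10C/\sqrt k$. So the protocol yields a test that is correct with probability at least $0.7$ under both hypotheses. The two joint laws of the shared randomness and the messages therefore have $h^2\ge0.08$.

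Let $h^2_{l,e}$ be the squared Hellinger distance between the message laws of machine $l$ under $P_{e,0}$ and $P_{e,\alpha}$, averaged over the protocol's randomness. By subadditivity,

$$\sum_{l=1}^kh^2_{l,e}\ge0.08\qquad\text{for every }e\in E. \tag{9}$$

**One short message reveals little.** Fix a machine and all the randomness, so that its message is a function $f(Z)$ of at most $B$ bits. Let $Q_e$ draw $Z_e$ as in $P_{e,\alpha}$ and all other symbols as in $P_{e,0}$.

The laws $Q_e$ and $P_{e,\alpha}$ differ only on the other $s-1$ edges at $i$. On each of them, a probability of order $1/\sqrt b$ changes by a relative amount at most $\alpha$. Hence

$$h^2(Q_e,P_{e,\alpha})=O(\alpha^2s/\sqrt b)=O(\alpha^2\gamma). \tag{10}$$

Under $Q_e$ and $P_{e,0}$, the symbols other than $Z_e$ have a common law. It differs from their law under $P$ on fewer than $2s$ edges. On each such edge, every symbol has at least $1-1/\sqrt b$ times its probability under $P$. So this common law is a mixture that gives weight $1-2\gamma$ to the reference law.

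By joint convexity, the squared Hellinger distance between the message laws under $Q_e$ and $P_{e,0}$ is at most

$$O(\alpha^2\gamma)+h^2(F^{\alpha},F^{0}),\qquad F^t=\frac{2-t}4F_0+\frac{1+t}4F_X+\frac14F_Y .$$

Here $F_z$ is the law of $f(Z)$ under $P$ given $Z_e=z$. The $\chi^2$ bound gives

$$h^2(F^\alpha,F^0)\le\frac{\alpha^2}8\sum\frac{(F_X-F_0)^2}{F_X+F_0}\le\frac{\alpha^2}2\,h^2(F_X,F_0).$$

Let $I_e$ be the mutual information between $Z_e$ and $f(Z)$ under $P$, and let $\bar F$ be the law of $f(Z)$ under $P$. The symbols $0$ and $X$ each have probability at least $1/4$, so

$$I_e\ge\tfrac12\big(h^2(F_0,\bar F)+h^2(F_X,\bar F)\big)\ge\tfrac14h^2(F_X,F_0).$$

The symbols are independent under $P$, so $\sum_eI_e\le B+1$. Combining these bounds with (10) and the triangle inequality,

$$\frac1{|E|}\sum_{e\in E}h^2_{l,e}\le O(\alpha^2)\Big(\gamma+\frac{B+1}{ns}\Big).$$

Sum over the machines and compare with (9):

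$$0.08\le O(C^2)\Big(\gamma+\frac{B+1}{ns}\Big).$$

Choosing $\gamma$ to be a small enough multiple of $C^{-2}$ gives $B+1=\Omega(ns/C^2)$. For $c$ small enough, this implies $B\ge c\,n\min\{\sqrt b,n\}$. ∎
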